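# Generic Convergence of a Neural Network for Nonsmooth Programming Problems: The Critical Hölder Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized nonlinear programming circuit (G-NPC) of Forti, Nistri, and Quincampoix drives its state toward the *set* of critical points of a regular objective function, provided that the constraints are convex, the feasibility region is bounded and has a strictly feasible point, and the penalty parameter is large enough. The state itself need not have a limit. This paper estimates for how many constant bias inputs, i.e., linear perturbations of the objective, a limit can fail to exist. Suppose that there are $q$ variables and that the objective satisfies the subgradient inequality up to an error of order $1+\alpha$, where $0<\alpha\le1$. Then, outside a set of biases of Hausdorff dimension at most $2(q-1)/(1+\alpha)$, each of these trajectories converges to a *single* critical point. This covers almost every bias when $\alpha>1-2/q$. Isolated equilibria and Łojasiewicz inequalities are not required. For $q\ge3$ and $\alpha<1$ the estimate is sharp, and for $\alpha<1-2/q$ convergence can fail on an open set of biases. The estimate extends to bounded trajectories under nonconvex constraints of the same regularity. If the regularity is uniform and $\alpha>1-1/q$, bounded trajectories have finite length for almost every bias.**

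***Index Terms*—Gradient inclusions, Hausdorff dimension, Kakeya sets, neural networks, nonsmooth nonconvex optimization, trajectory convergence.**

## Notation

| Symbol | Meaning |
|---|---|
| $\langle x,y\rangle$, $\Vert x\Vert$ | Euclidean scalar product and norm. |
| $e_i$ | $i$th coordinate vector. |
| $b(0,R)$ | Open ball of radius $R$ about the origin. |
| $\partial F(x)$ | Clarke's generalized gradient. |
| $N_{\mathcal S}(x)$ | Normal cone to a convex set $\mathcal S$. |
| $C^{1,\alpha}$ | Functions with locally $\alpha$-Hölder gradient. |
| $\dim E$ | Hausdorff dimension of $E$. |

## I. Introduction

An analog circuit for optimization delivers its answer as the steady state of a transient. For the answer to be read, the state must settle at a point. A decreasing energy does not ensure this, since even a $C^\infty$ gradient system can have a bounded trajectory that accumulates on a whole circle of equilibria [1].

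Forti, Nistri, and Quincampoix [2] extended the circuit of Kennedy and Chua [3] to nonsmooth problems. Their main theorem on the resulting network, G-NPC, concerns a regular, possibly nonconvex objective and convex constraints. It states that, above an explicit penalty threshold, the distance of each trajectory from the set of critical points tends to zero [2, Th. 1]. Later work enlarged the admissible classes of constraints and networks, see, e.g., [4]–[7].

Convergence to one point is usually obtained from one of three additional properties. The first is convexity [8]. The second is a Łojasiewicz inequality, which is available for subanalytic or definable data [9], [10], and was applied to G-NPC in [11]. The third is that the equilibria are isolated.

The third property is attractive in circuit design because it can be obtained by adding a small constant input, or *bias*. For $C^2$ energies, Sard's theorem gives isolated equilibria for almost every bias, a fact long used for neural networks [12]. The same holds for lower-$C^2$ energies, by the area formula and Minty's Lipschitz parametrization of the subdifferential [13]. See [14] for generic nondegeneracy in that class, and [15] for related dimension estimates for differences of convex functions.

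These arguments need second-order structure, whereas the hypothesis in [2] is of first order. Between the two lie the functions that satisfy the subgradient inequality with an error of order $1+\alpha$. For every $\alpha<1$, such a function can have uncountably many equilibria, and violate the Łojasiewicz inequality, for almost every bias in a cube (Example 1). We know of no earlier theorem giving convergence for almost every bias throughout any of these classes, even for smooth unconstrained problems.

This paper shows that convergence is nevertheless generic, and finds the exponent at which this stops being true. The biases for which G-NPC has a nonconvergent trajectory form a set of dimension at most

$$d(q,\alpha)=\frac{2(q-1)}{1+\alpha} \tag{1}$$

(Theorems 1 and 2). This number is less than $q$ exactly when $\alpha>1-2/q$. For $q\ge3$ and $0<\alpha<1$, the dimension $\min\{q,d(q,\alpha)\}$ is attained, and for $\alpha<1-2/q$ the exceptional set can have interior points (Theorem 4). In particular, when $q\ge3$ the hypotheses of [2, Th. 1] alone do not give convergence even for a dense set of biases.

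The upper bound comes from the observation that nonconvergent trajectories for different biases produce planar segments with different slopes. These segments cannot overlap much, by Córdoba's argument for Kakeya sets [16]. We also use Minty's change of variables at a fixed scale and, for the length of trajectories (Theorem 3), a count of near-critical values in the manner of Yomdin [17]. The counterexample builds on the self-similar scheme of Whitney [18].

### A. Preliminaries

A locally Lipschitz function $F$ is *regular* if its one-sided derivative at each $x$, in each direction $v$, exists and equals $\max_{\xi\in\partial F(x)}\langle\xi,v\rangle$ [19]. We use a quantitative form of this condition.

*Definition 1:* Let $0<\alpha\le1$. A locally Lipschitz function $F:\mathbb R^q\to\mathbb R$ is *$\alpha$-regular* if, for each $x$ and each $\xi\in\partial F(x)$, there is $\rho>0$ such that

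$$F(y)\ge F(x)+\langle\xi,y-x\rangle-\rho\|y-x\|^{1+\alpha} \tag{2}$$

for all $y$ near $x$. It is *uniformly $\alpha$-regular* if, for each ball, one $\rho$ serves for all $x,y$ in the ball and all $\xi\in\partial F(x)$. ■

The uniform condition describes the lower-$C^{1,\alpha}$ functions of [20]. Both classes contain the convex functions and the $C^{1,\alpha}$ functions. By Clarke's sum and maximum rules, both are closed under nonnegative linear combinations and finite maxima. Taking $y=x+tv$ in (2) shows that an $\alpha$-regular function is regular.

## II. Programming Circuit With Bias Inputs

For $u\in\mathbb R^q$, consider the problem

$$\text{minimize }\ \phi(x)-\langle u,x\rangle\qquad\text{subject to }\ f_j(x)\ge0,\quad j=1,\dots,p,$$

and denote its feasibility region by $\mathcal S$. Given $\sigma>0$, put

$$\mathcal B(x)=\sum_{j=1}^p\max\{0,-f_j(x)\},\qquad W=\phi+\sigma\mathcal B,\qquad W_u(x)=W(x)-\langle u,x\rangle .$$

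When $\phi$ and the $-f_j$ are regular, G-NPC is described by

$$\dot x\in u-\partial\phi(x)-\sigma\partial\mathcal B(x)=-\partial W_u(x). \tag{3}$$

In the circuit, $u_i$ is a constant current fed into the $i$th capacitor. A solution is a locally absolutely continuous function satisfying (3) for almost all $t$. Solutions need not be unique, and the convergence results below apply to all of them.

*Property 1:* Let $\phi$ and the $-f_j$ be regular, and let $x(t)$, $t\ge0$, be a bounded solution of (3). Then

$$\frac{d}{dt}W_u(x(t))=-\|\dot x(t)\|^2 \tag{4}$$

for almost all $t$. The $\omega$-limit set $K$ of the solution is nonempty, compact, and connected. Moreover, $W_u$ is constant on $K$, and $u\in\partial W(x)$ for all $x\in K$. ■

*Proof:* The argument is that of [2]. At a time when $x(t)$ and $W_u(x(t))$ are differentiable, regularity shows that the right and left derivatives of the latter are the maximum and the minimum of $\langle\xi,\dot x\rangle$ over $\xi\in\partial W_u(x)$. These agree, and the choice $\xi=-\dot x$ gives (4). Hence $W_u(x(t))$ converges and $\int_0^\infty\|\dot x\|^2dt<\infty$. The topological properties of $K$ hold for any bounded continuous curve.

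If $0\notin\partial W_u(\bar x)$ for some $\bar x\in K$, upper semicontinuity bounds the speed away from zero in a ball about $\bar x$. The speed is also bounded above, so the solution spends infinite time in that ball. This contradicts the finiteness of the integral. ■

*Assumption 1:* The functions $-f_j$ are convex, $f_j(0)>0$ for all $j$, and $\mathcal S$ is bounded. ■

Under Assumption 1, the critical points of the problem form the closed set

$$\mathcal C_u=\{x\in\mathcal S:\ u\in\partial\phi(x)+N_{\mathcal S}(x)\}.$$

For $R$ such that $\mathcal S\subset b(0,R)$, let $Z_R$ be the closure of $b(0,R)\setminus\mathcal S$, and define

$$\Gamma_u(R)=\max_{x\in Z_R,\ \xi\in\partial\phi(x)}\|\xi-u\|\ \cdot\ \max_{x\in Z_R}\frac{\|x\|}{\min_jf_j(0)+\mathcal B(x)}.$$

The result to be improved is the following.

*Property 2 ([2, Th. 1]):* Let $\phi$ be regular, let Assumption 1 hold, and let $\sigma>\Gamma_u(R)$. Then $\mathcal C_u$ is the set of equilibria of (3) in $b(0,R)$. Every solution starting in $b(0,R)$ remains there for all $t\ge0$ and satisfies $\operatorname{dist}(x(t),\mathcal C_u)\to0$. ■

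## III. Main Results

Section III-A proves the dimension estimate without any convexity. Section III-B applies it in the setting of Property 2, and Section III-C considers the length of trajectories.

### A. General Nonconvex Programming Problems

Let $X\subset\mathbb R^q$ be compact, let $F:X\to\mathbb R$ be continuous, and let $0<\alpha\le1$. For each integer $\rho\ge1$, define the compact set

$$\Lambda_\rho=\{(x,\xi)\in X\times\mathbb R^q:\ \|\xi\|\le\rho,\ \text{and (2) holds for all }y\in X\}. \tag{5}$$

Let $E(F)$ be the set of all $u$ for which there is a compact connected set $K\subset X$, with more than one point, such that

$$K\times\{u\}\subset\bigcup_\rho\Lambda_\rho\qquad\text{and}\qquad F(x)-\langle u,x\rangle\ \text{ is constant on }K.$$

The next lemma is the central step of the paper.

*Lemma 1:* We have $\dim E(F)\le d(q,\alpha)$. ■

*Proof:*

(a) *Reduction to a countable family.* Let $u\in E(F)$, with corresponding set $K$. For some $i$, the projection of $K$ on the $i$th axis is a nondegenerate interval. This interval is the union over $\rho$ of the projections of the compact sets $\{x\in K:(x,u)\in\Lambda_\rho\}$. By Baire's theorem, one of these projections contains a nondegenerate closed interval $J$ with rational endpoints.

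Hence $u$ belongs to the set $E_{\rho,i,J}$ of vectors with the following property: there is $c\in\mathbb R$ such that, for every $r\in J$, some $x$ satisfies

$$(x,u)\in\Lambda_\rho,\qquad x_i=r,\qquad F(x)-\langle u,x\rangle=c. \tag{6}$$

There are countably many triples $(\rho,i,J)$, so it suffices to bound the dimension of one set $E=E_{\rho,i,J}$. Below, $C$ denotes constants depending only on $q,X,\rho$, and $J$.

(b) *Passage to the plane.* Let $k\ge2$ be an integer, $\delta=1/k$, and $\epsilon=\delta^\alpha$. Partition the state space into cubes $P$ of side $\delta$, and the bias space into cubes $Q$ of side $\epsilon$. Let $n_Q$ be the number of $P$ such that $P\times Q$ meets $\Lambda_\rho$. By Lemma 3(a) in Appendix I,

$$\sum_Qn_Q\le Ck^q. \tag{7}$$

Fix $Q$ and divide it into $k^q$ subcubes of side $\delta\epsilon$. These form $k^{q-1}$ columns parallel to $e_i$. Fix a column, and write the centers of its subcubes as $v+j\delta\epsilon e_i$, $j=0,\dots,k-1$. Consider the planar set

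$$Y=\left\{\left(x_i,\ \frac{F(x)-\langle v,x\rangle}{\epsilon}\right):\ (x,\xi)\in\Lambda_\rho\ \text{ for some }\xi\in Q\right\}.$$

By Lemma 3(b), $Y$ is a union of $n_Q$ sets of diameter at most $C\delta$.

Suppose that exactly $\mu$ subcubes of the column meet $E$. If the $j$th one does, choose a point $u$ of $E$ in it, and let $c_j$ be the constant in (6). For $r\in J$, the point $x$ in (6) satisfies

$$F(x)-\langle v,x\rangle=c_j+\langle u-v,x\rangle,\qquad |\langle u-v,x\rangle-j\delta\epsilon r|\le C\delta\epsilon,$$

because $X$ is bounded. Therefore the strip

$$T_j=\{(r,s):\ r\in J,\ |s-c_j/\epsilon-j\delta r|\le\delta\}$$

lies within distance $C\delta$ of $Y$. Writing $|\cdot|$ for Lebesgue measure, we obtain

$$\Big|\bigcup_jT_j\Big|\le Cn_Q\delta^2. \tag{8}$$

(c) *Overlap of the strips.* Each strip has area $2\delta|J|$. For $j\ne l$, the slopes of $T_j$ and $T_l$ differ by $\delta|j-l|$, so $|T_j\cap T_l|\le4\delta/|j-l|$. As in [16], apply the Cauchy–Schwarz inequality to the sum of the indicator functions of the $\mu$ strips. With (8), this gives

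$$(2\delta|J|\mu)^2\le\Big|\bigcup_jT_j\Big|\sum_{j,l}|T_j\cap T_l|\le Cn_Q\delta^2\cdot\mu\delta\ln k .$$

Thus $\mu\le Cn_Qk^{-1}\ln k$.

Sum this estimate over the $k^{q-1}$ columns of $Q$, and then over $Q$ using (7). It follows that $E$ is covered by at most $Ck^{2q-2}\ln k$ cubes of side $k^{-(1+\alpha)}$. Letting $k\to\infty$ proves $\dim E\le(2q-2)/(1+\alpha)$. ■

*Theorem 1:* Suppose that $\phi$ and $-f_j$, $j=1,\dots,p$, are $\alpha$-regular, and let $\sigma>0$. For all $u$ outside a set of dimension at most $d(q,\alpha)$, every bounded solution of (3) on $[0,\infty)$ converges to an equilibrium point. If $\alpha>1-2/q$, this holds for almost every $u$. ■

*Proof:* The function $W$ is $\alpha$-regular. Suppose that a bounded solution has no limit, and let $X$ be a closed ball about the origin, of integer radius, containing it. Its $\omega$-limit set $K$ has more than one point. By Property 1, $K$ is compact and connected, $W_u$ is constant on $K$, and $u\in\partial W(x)$ on $K$.

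At each $x\in K$, inequality (2) holds near $x$ with $F=W$ and $\xi=u$. Since $W$ is bounded on $X$, it holds on all of $X$ after increasing $\rho$. Thus $u\in E(W|_X)$. Lemma 1, applied to the countably many balls $X$, gives the dimension bound. When the limit exists, it is an equilibrium by Property 1. ■

### B. Convex Constraints

Under Assumption 1, let $\mathcal N(\phi)$ be the set of biases for which the convergence in Property 2 is not always convergence to a point. Precisely, $u\in\mathcal N(\phi)$ if, for some $R$ with $\mathcal S\subset b(0,R)$ and some $\sigma>\Gamma_u(R)$, a solution of (3) starting in $b(0,R)$ has no limit.

*Theorem 2:* Suppose that $\phi$ is $\alpha$-regular and Assumption 1 holds. Then the following are true.

a) We have
$$\dim\mathcal N(\phi)\le\frac{2(q-1)}{1+\alpha}.$$

b) If $\alpha>1-2/q$, then almost every $u$ has this property: whenever $\mathcal S\subset b(0,R)$ and $\sigma>\Gamma_u(R)$, every solution of (3) starting in $b(0,R)$ converges to a single point of $\mathcal C_u$. ■

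*Proof:* Let $u\in\mathcal N(\phi)$, and let $K$ be the $\omega$-limit set of a corresponding nonconvergent solution. Property 2 gives $K\subset\mathcal C_u\subset\mathcal S$. Since $\mathcal B$ vanishes on $\mathcal S$, Property 1 shows that $K$ is a compact connected set, with more than one point, on which $\phi(x)-\langle u,x\rangle$ is constant.

For $x\in K$, write $u=\xi+\nu$ with $\xi\in\partial\phi(x)$ and $\nu\in N_{\mathcal S}(x)$. We have $\langle\nu,y-x\rangle\le0$ for $y\in\mathcal S$. By $\alpha$-regularity and compactness of $\mathcal S$, there is therefore $\rho$ such that

$$\phi(y)\ge\phi(x)+\langle u,y-x\rangle-\rho\|y-x\|^{1+\alpha},\qquad y\in\mathcal S.$$

Hence $\mathcal N(\phi)\subset E(\phi|_{\mathcal S})$, and a) follows from Lemma 1. If $\alpha>1-2/q$, then $\dim\mathcal N(\phi)<q$, so $\mathcal N(\phi)$ is Lebesgue null. Together with Property 2, this proves b). ■

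*Remarks:*

1) The circuit, the constraints, and the penalty threshold are those of [2]. One exceptional set serves for all admissible $R$ and $\sigma$ and for all solutions. With two variables any $\alpha>0$ suffices in b), and with three variables any $\alpha>1/3$.

2) Under b), a bias drawn from any probability density gives convergence with probability one. The limit $x^\star$ is an exact critical point of the biased problem. For the unbiased problem it satisfies $\operatorname{dist}(0,\partial\phi(x^\star)+N_{\mathcal S}(x^\star))\le\|u\|$, and $u$ may be arbitrarily small.

3) Theorem 2 does not follow from generic isolation of equilibria or from a generic Łojasiewicz inequality. Both can fail, however close $\alpha<1$ is to $1$.

*Example 1.* Let $N\ge2$ be an integer. For digits $d_k\in\{0,2,\dots,4N-2\}$, put

$$w\Big(\sum_{k\ge1}d_k(4N)^{-k}\Big)=\sum_{k\ge1}\lfloor d_k/4\rfloor N^{-k}.$$

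Extend $w$ to $\mathbb R$, affinely on the gaps of this Cantor set and by constants beyond its ends. Two points whose digits first differ at place $k$ are at least $(4N)^{-k}$ apart, and their images are at most $N^{1-k}$ apart. Hence $w$ is Hölder with exponent $\alpha=\ln N/\ln(4N)$, which tends to $1$ as $N\to\infty$.

Let $\phi(x)=\sum_i\int_0^{x_i}w(r)\,dr$, and take any constraints satisfying Assumption 1 with $[0,1]^q\subset\operatorname{int}\mathcal S$. Each value of $\lfloor d_k/4\rfloor$ comes from two digits. Thus $\mathcal C_u$ is uncountable for every $u\in[0,1]^q$.

Choose such a critical point $x$ for which all digits of $x_1$ are multiples of $4$, and put $\ell_k=2(4N)^{-k}$. Then $x+\ell_ke_1\in\mathcal C_u$, and

$$W_u(x+\ell_ke_1)-W_u(x)=\int_{x_1}^{x_1+\ell_k}w(r)\,dr-\ell_ku_1 .$$

The integral depends only on the first $k$ digits of $x_1$, because $w(r+\ell_k)=w(r)$ on the convex hull of the points with those digits. So, for $u_1$ outside a countable set, the difference is nonzero for every $k$. Equilibria with energy different from $W_u(x)$ then accumulate at $x$, which rules out a Łojasiewicz inequality there. Theorem 2(b) applies as soon as $N$ is large enough. ■

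### C. Trajectories of Finite Length

For subanalytic data, the Łojasiewicz method also gives finite length [10], [11]. The next result obtains this conclusion for almost every bias from regularity alone.

*Theorem 3:* Suppose that $\phi$ and the $-f_j$ are uniformly $\alpha$-regular, and let $\sigma>0$. For all $u$ outside a set of dimension at most $(q-1)/\alpha$, and for each $R$, the solutions of (3) contained in $b(0,R)$ have uniformly bounded length. If $\alpha>1-1/q$, this holds for almost every $u$. ■

*Proof:* It suffices to treat one integer $R$. In (5), take $X=\overline{b(0,R)}$ and $F=W|_X$, and choose $\rho$ so that $\Lambda_\rho$ contains the graph of $\partial W$ over $X$. Apply Lemma 3 with $\epsilon_k=2^{-k}$ and $\delta_k=\epsilon_k^{1/\alpha}$.

Fix $\gamma>0$, and call a cube $Q$ of side $\epsilon_k$ *heavy* if $n_Q>\delta_k^{\gamma-1}$. By Lemma 3(a), there are at most $C\epsilon_k^{-(q-1+\gamma)/\alpha}$ heavy cubes of that side. Let $H_\gamma$ consist of the points that lie within $\epsilon_k$ of such a cube for infinitely many $k$. Covering $H_\gamma$ by these neighborhoods gives $\dim H_\gamma\le(q-1+\gamma)/\alpha$.

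Let $u\notin H_\gamma$, and choose $k_0$ so that no heavy cube of side $\epsilon_k$ lies within $\epsilon_k$ of $u$ for $k\ge k_0$. For a solution contained in $X$, put

$$I_k=\{t:\ \epsilon_k/2<\|\dot x(t)\|\le\epsilon_k\},\qquad k\ge k_0.$$

For almost all $t\in I_k$ we have $(x(t),u-\dot x(t))\in\Lambda_\rho$. The second component lies in one of a bounded number of cubes $Q$, none of them heavy. By Lemma 3(b) with $v=u$, the corresponding energies $W_u(x(t))$ lie in at most $C\delta_k^{\gamma-1}$ intervals of length $C\delta_k\epsilon_k$.

By (4), the integral of $\|\dot x\|^2$ over the times when the energy is in a given interval is at most the length of that interval. Hence

$$\int_{I_k}\|\dot x\|\,dt\le\frac2{\epsilon_k}\int_{I_k}\|\dot x\|^2dt\le C\delta_k^\gamma,$$

which is summable in $k$. The length traveled at speeds above $\epsilon_{k_0}$ is at most $(\max_XW_u-\min_XW_u)/\epsilon_{k_0}$. Neither bound depends on the solution. The exceptional biases thus belong to $H_\gamma$ for every $\gamma>0$, and the result follows. ■

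## IV. Sharpness of the Dimension Estimate

We now show that Theorem 2 is sharp for $q\ge3$, even for continuously differentiable objectives and whatever the constraints.

*Theorem 4:* Let $q\ge3$ and $0<\alpha<1$, and let the constraints satisfy Assumption 1. There is $\phi\in C^{1,\alpha}(\mathbb R^q)$ with the following properties.

a) We have $\dim\mathcal N(\phi)=\min\{q,\,2(q-1)/(1+\alpha)\}$.

b) If $\alpha<1-2/q$, then $\mathcal N(\phi)$ contains a nonempty open set. ■

Put $n=q-1\ge2$ and write $x=(y,z)\in\mathbb R^n\times\mathbb R$. Let $\mathbf 1\in\mathbb R^n$ have all entries equal to one. In the construction, the digits of the bias select a nested sequence of boxes in $y$-space. A trajectory passes from each box to the next through a gate, and the gates open alternately near $z=1$ and $z=-1$.

### A. The Basic Cell

Let $D=[-20,20]\times[-5,5]^{n-1}$. Its *top* is the union of the faces $y_i=5$, $i=2,\dots,n$. We use the same term for translated and scaled copies of $D$. For a large integer $M$, define

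$$\lambda=100M,\qquad m=\lambda^\alpha,\qquad n_1=\lceil m\rceil,\qquad n_2=\lfloor(M/n_1)^n\rfloor .$$

The digit set

$$\mathcal J=\{0,\dots,n_1-1\}^n\times\{0,\dots,n_2-1\}\subset\mathbb R^q$$

has at most $M^n$ elements. Assign distinct points $c_j\in\{1/M,2/M,\dots,1\}^n$ to the digits $j\in\mathcal J$. The boxes

$$D_j=c_j+D/\lambda\ \subset\ c_j+\left[-\tfrac1{5M},\tfrac1{5M}\right]^n$$

are disjoint and lie in the interior of $D$. Choose $C^\infty$ functions as follows.

1) The functions $h_1,\dots,h_n$ have period $1$ and mean value $1$, equal $1/m$ on $[-1/4,1/4]$, and are bounded independently of $M$. Moreover, $h_1\ge1/m$ everywhere, and $h_i(1/2)=-1$ for $i\ge2$.

2) The function $\chi:\mathbb R^n\to[0,1]$ is independent of $M$, equals $1$ on $[-4,4]^n$, and has support in $(-5,5)^n$.

3) The function $g\ge0$ has support in $(2,3)$, and $g(5/2)=32$.

4) The function $\beta_j$ equals $1$ on $D_j$ and has support in $c_j+(-\frac1{4M},\frac1{4M})^n$.

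Set

$$V(y)=\sum_{i=1}^n\int_0^{y_i}\big(h_i(Mr)-1\big)\,dr .$$

Then $|V|\le C/M$, with $C$ independent of $M$. Since $\alpha<1$, for all large $M$ we have $m\ge2$, $n_2\ge2$, and

$$|V|\,\|\nabla\chi\|\le\frac1{4m}. \tag{9}$$

For $s=\pm1$ and $\theta>0$, define

$$G_s(y,z)=\chi(y)\big[V(y)-g(y_1)(z-s)^2\big]+\theta\sum_{j\in\mathcal J}\beta_j(y)\,\langle j,(y,z)\rangle .$$

This function vanishes when $y$ is outside a compact subset of $\operatorname{int}D$. Furthermore,

$$\nabla G_s=\left(\tfrac1m-1\right)(\mathbf 1,0)+\theta j\qquad\text{on }D_j\times\mathbb R. \tag{10}$$

The next lemma describes one passage through the cell in reversed time.

*Lemma 2:* Fix $M$ as above, and let $A=2\max_{j\in\mathcal J}\|j\|$. There are $\theta>0$ and $T_0<\infty$ with the following property. Let $s=\pm1$ and $0<\kappa\le1$, and let $a=(a_y,a_z)$ satisfy $\|a-(\mathbf 1,0)\|\le A\theta$. Consider a solution of

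$$\dot y=a_y+\nabla_yG_s(y,z),\qquad\dot z=\kappa\big(a_z+\partial_zG_s(y,z)\big) \tag{11}$$

that starts with $y$ on the top of some $D_j$ and with $|z+s|\le1/2$. Then $y$ reaches the top of $D$ within time $T_0/\kappa$, and at that instant $|z-s|\le1/2$. Until then, $y\in D\setminus\bigcup_l\operatorname{int}D_l$ and $|z|\le5$. ■

*Proof:* See Appendix II. ■

### B. Proof of Theorem 4

(a) *The function.* Fix a large $M$ and take $\theta$ from Lemma 2. Put $\delta_k=\lambda^{-k}$, $\epsilon_k=m^{-k}=\delta_k^\alpha$, and $s_k=(-1)^k$. For a word $w=(j_0,\dots,j_{k-1})\in\mathcal J^k$, let

$$y_w=\sum_{l<k}\delta_lc_{j_l},\qquad D_w=y_w+\delta_kD.$$

Boxes with words of the same length are disjoint, and $D_{wj}=y_w+\delta_kD_j\subset D_w$. Define

$$\psi(y,z)=\langle\mathbf 1,y\rangle+\sum_{k\ge0}\ \sum_{w\in\mathcal J^k}\delta_k\epsilon_k\,G_{s_k}\!\left(\frac{y-y_w}{\delta_k},\,z\right). \tag{12}$$

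On a bounded set, the $k$th inner sum is $O(\delta_k^{1+\alpha})$, its first derivatives are $O(\delta_k^\alpha)$, and its second derivatives are $O(\delta_k^{\alpha-1})$. Therefore $\psi\in C^1$, and on each ball

$$\|\nabla\psi(x)-\nabla\psi(\tilde x)\|\le C\sum_k\min\{\delta_k^\alpha,\ \delta_k^{\alpha-1}\|x-\tilde x\|\}\le C'\|x-\tilde x\|^\alpha .$$

Thus $\psi\in C^{1,\alpha}$.

(b) *Nonconvergent trajectories.* Let $\Delta_k=\operatorname{diag}(\epsilon_k,\dots,\epsilon_k,\delta_k\epsilon_k)$. Given any infinite sequence of digits $j_0,j_1,\dots$, put

$$u=\theta\sum_{l\ge0}\Delta_lj_l, \tag{13}$$

and let $w_k$ be the word formed by the first $k$ digits. By (10), the linear term in (12), together with the levels below $k$, has the constant gradient

$$\epsilon_k(\mathbf 1,0)+\theta\sum_{l<k}\Delta_lj_l$$

on $D_{w_k}\times\mathbb R$. For $y\in D_{w_k}\setminus\bigcup_j\operatorname{int}D_{w_kj}$, the levels above $k$ have zero gradient. For these $y$, therefore,

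$$\nabla\psi(y,z)-u=\Delta_k\left[a+(\nabla G_{s_k})\!\left(\frac{y-y_{w_k}}{\delta_k},z\right)\right],\qquad a=(\mathbf 1,0)-\theta\sum_{l\ge0}\Delta_lj_{k+l}.$$

Since $m\ge2$, we have $\|a-(\mathbf 1,0)\|\le A\theta$. In the variables $((y-y_{w_k})/\delta_k,\,z)$ and the time $\epsilon_kt/\delta_k$, the reversed equation $\dot x=\nabla\psi(x)-u$ is exactly (11), with $s=s_k$ and $\kappa=\delta_k^2$.

Start on the top of $D_{w_N}$ with $z=s_N$, and apply Lemma 2 for $k=N-1,\dots,0$ in turn. Reversing time gives a solution $x^N=(y^N,z^N)$ of

$$\dot x=u-\nabla\psi(x) \tag{14}$$

that lies in $D\times[-5,5]$, and times $0=t_0^N<\dots<t_N^N$, such that

$$|z^N(t_k^N)-s_k|\le\frac12,\qquad t_k^N\le\sum_{l<k}\frac{T_0}{\delta_l\epsilon_l}.$$

The speeds are bounded independently of $N$, and $z^N$ changes by at least $1$ between consecutive times. Hence $t_k^N\ge ck$ for some $c>0$.

By the Arzelà–Ascoli theorem and a diagonal argument, along a subsequence $x^N$ converges locally uniformly and each $t_k^N$ tends to some $t_k\ge ck$. Since $\nabla\psi$ is continuous, the limit solves (14) on $[0,\infty)$. It lies in $D\times[-5,5]$ and satisfies $|z(t_k)-(-1)^k|\le1/2$ for all $k$. It therefore has no limit.

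(c) *The set of biases.* The vectors (13) form the set $U_M=\theta(A_1^n\times A_2)$, where

$$A_1=\Big\{\sum_{l\ge0}i_lm^{-l}:\ i_l\in\{0,\dots,n_1-1\}\Big\},\qquad A_2=\Big\{\sum_{l\ge0}i_l(m\lambda)^{-l}:\ i_l\in\{0,\dots,n_2-1\}\Big\}.$$

Because $n_1\ge m$, the set $A_1$ is a nondegenerate interval. The same is true of $A_2$ if $n_2\ge m\lambda$. Otherwise $A_2$ is a self-similar set with $n_2$ disjoint pieces of ratio $1/(m\lambda)$. The standard dimension formulas for self-similar sets and products [21] give

$$\dim U_M\ge n+\min\left\{1,\frac{\ln n_2}{\ln(m\lambda)}\right\},\qquad\text{where}\quad\lim_{M\to\infty}\frac{\ln n_2}{\ln(m\lambda)}=\frac{n(1-\alpha)}{1+\alpha}.$$

Thus $\sup_M\dim U_M\ge\min\{q,d(q,\alpha)\}$. If $\alpha<1-2/q$, the limit exceeds $1$, and $U_M$ has interior points for large $M$.

(d) *Assembly inside $\mathcal S$.* For each large $M$, multiply the function (12) by a compactly supported smooth cutoff equal to $1$ near $D\times[-5,5]$. By translations and dilations of the variable, place the supports of these functions in pairwise disjoint balls in $\operatorname{int}\mathcal S$. Let $\phi$ be their sum, with positive coefficients small enough for convergence in the $C^{1,\alpha}$ norm.

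These operations carry the solutions found in (b), after a linear change of time, to nonconvergent solutions of $\dot x=u-\nabla\phi(x)$. Each set $U_M$ is only multiplied by a positive constant. The solutions lie in $\operatorname{int}\mathcal S$, where $\partial\mathcal B=\{0\}$, so they solve (3) for every $\sigma$.

Hence $\mathcal N(\phi)$ contains a dilate of $U_M$ for every large $M$. Part (c) gives assertion b) and the lower bound in a). The upper bound follows from Theorem 2. ■

## V. Conclusion

For $\alpha$-regular objectives, the convergence of G-NPC to the critical set has been strengthened to convergence to a single critical point, outside a set of biases of dimension at most $2(q-1)/(1+\alpha)$. For $q\ge3$ the exponent $1-2/q$ is critical. Above it almost every bias gives convergence, and below it an open set of biases can each admit a nonconvergent trajectory. The proof of the upper bound uses the dynamics only through the structure of the $\omega$-limit set, so Lemma 1 also applies to other descent methods whose limit sets are connected sets of critical points at one energy level.

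Three questions are not settled here. At $\alpha=1-2/q$ the exceptional set can have dimension $q$, but we have not decided whether it can have positive measure. The dimension bound has not been shown sharp for $q=2$. Finally, the exponent $1-1/q$ in Theorem 3 has only been proved sufficient for finite length.

## Appendix I

*Lemma 3:* Let $\Lambda_\rho$ be as in (5), let $0<\delta\le1$, and put $\epsilon=\delta^\alpha$. Consider two partitions of $\mathbb R^q$ into half-open cubes, the cubes $P$ having side $\delta$ and the cubes $Q$ side $\epsilon$. Let $n_Q$ be the number of $P$ such that $P\times Q$ meets $\Lambda_\rho$. There is $C$, depending only on $q,X$, and $\rho$, such that the following hold.

a) We have $\sum_Qn_Q\le C\delta^{-q}$.

b) If $(x,\xi)$ and $(\tilde x,\tilde\xi)$ belong to $\Lambda_\rho\cap(P\times Q)$, and $\operatorname{dist}(v,Q)\le\epsilon$, then

$$|F(x)-F(\tilde x)-\langle v,x-\tilde x\rangle|\le C\delta\epsilon .\qquad■$$

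*Proof:* For any two points of $\Lambda_\rho$, inequality (2) gives

$$\langle\tilde\xi,x-\tilde x\rangle-\rho\|x-\tilde x\|^{1+\alpha}\le F(x)-F(\tilde x)\le\langle\xi,x-\tilde x\rangle+\rho\|x-\tilde x\|^{1+\alpha}. \tag{15}$$

a) Consider the rescaled Minty map

$$\Phi(x,\xi)=\frac x\delta+\frac\xi{4\rho\epsilon}.$$

Suppose that the images of two points of $\Lambda_\rho$ are at distance at most $1$, and put $r=\|x-\tilde x\|/\delta$. By (15), $\langle\xi-\tilde\xi,x-\tilde x\rangle\ge-2\rho\delta\epsilon\,r^{1+\alpha}$. Hence

$$r\ge\Big\langle\Phi(x,\xi)-\Phi(\tilde x,\tilde\xi),\ \frac{x-\tilde x}\delta\Big\rangle\ge r^2-\frac12r^{1+\alpha}.$$

For $r\ge1$ the right side is at least $r^2/2$, so in all cases $r\le2$. The definition of $\Phi$ then gives $\|\xi-\tilde\xi\|\le12\rho\epsilon$.

Thus the preimage in $\Lambda_\rho$ of a set of diameter $1$ meets at most $C$ products $P\times Q$. Since $\epsilon\ge\delta$, the set $\Phi(\Lambda_\rho)$ lies in a ball of radius $C/\delta$. This ball is covered by $C\delta^{-q}$ sets of diameter $1$, which proves a).

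b) Subtract $\langle v,x-\tilde x\rangle$ throughout (15). Then use $\|x-\tilde x\|\le\sqrt q\,\delta$ and the fact that $\xi$ and $\tilde\xi$ are within $(1+\sqrt q)\epsilon$ of $v$. ■

## Appendix II

*Proof of Lemma 2*

Here $O(\theta)$ denotes a quantity bounded, for $y\in D$ and $|z|\le5$, by a constant times $\theta$. The constant may depend on $M$ and on the functions chosen in Section IV-A, but not on $\theta,\kappa,a$, or $s$. We take $\theta$ small and follow the solution through three stages.

(a) *From $D_j$ to $y_1=2$.* While $y\in[-4,4]^n$, $y_1\le2$, and $|z|\le5$, system (11) has the form

$$\dot y_i=h_i(My_i)+O(\theta),\quad i=1,\dots,n,\qquad\dot z=O(\theta). \tag{16}$$

Initially $y_1>0$, and (16) gives $\dot y_1\ge1/(2m)$.

Let $\bar y=c_j$ be the center of $D_j$. For $i\ge2$, the velocity $\dot y_i$ is positive when $|y_i-\bar y_i|\le1/(4M)$, and negative when $y_i=\bar y_i+1/(2M)$. Therefore

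$$\bar y_i-\frac1{4M}\le y_i\le\bar y_i+\frac1{2M},\qquad i\ge2. \tag{17}$$

For at least one $i\ge2$ the initial value is $y_i=\bar y_i+5/\lambda$, and this coordinate remains in $[\bar y_i+5/\lambda,\ \bar y_i+1/(2M)]$. Its distance from every multiple of $1/M$ is thus at least $5/\lambda$, so $y$ does not enter the interior of any $D_l$.

It follows that $y_1$ reaches $2$ within time $4m$. Up to that time, $|z-s|\le5/2+O(\theta)\le3$. The supports of all the $\beta_l$, and hence all the boxes $D_l$, lie in $\{y_1<2\}$.

(b) *The gate $2\le y_1\le3$.* The equations for $y_i$, $i\ge2$, keep the form (16), so (17) persists and $\chi=1$. With $\zeta=z-s$, the other two equations are $\dot y_1=\partial H/\partial y_1$ and $\dot\zeta=\kappa\,\partial H/\partial\zeta$, where

$$H(y_1,\zeta)=\int_2^{y_1}h_1(Mr)\,dr-g(y_1)\zeta^2+(a_1-1)(y_1-2)+a_z\zeta .$$

Without its last two terms, $H$ has no critical point. Indeed, since $g\ge0$, the equation $g\zeta=0$ implies $g'\zeta^2=0$, and the $y_1$-derivative is then $h_1(My_1)>0$. By compactness, there is $\nu>0$ such that $\|\nabla H\|\ge\nu$ on $\Pi=[2,3]\times[-4,4]$ for all small $\theta$. While the solution is in $\Pi$, we therefore have $dH/dt\ge\kappa\nu^2$.

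At the start of this stage $H=O(\theta)$. On $\Pi$ we have $H\le1+O(\theta)-g\zeta^2$, because $h_1$ is positive with mean $1$. Consequently, the solution leaves $\Pi$ within time $2/(\kappa\nu^2)$, and until then

$$g(y_1)\zeta^2\le2. \tag{18}$$

Since $\dot\zeta=\kappa(a_z-2g\zeta)$, the quantity $|\zeta|$ increases by at most $2A\theta/\nu^2$ over any time interval in this stage. It therefore stays below $4$. Also, $\dot y_1>0$ on the side $y_1=2$, so the solution leaves through the side $y_1=3$. When it crosses $y_1=5/2$, inequality (18) gives $|\zeta|\le1/4$. Hence $|z-s|\le1/4+O(\theta)$ at the exit.

(c) *From $y_1=3$ to the top of $D$.* For $y_1\ge3$ we have $G_s=\chi V$. By (9),

$$\dot y_1=1-\chi+\chi h_1(My_1)+V\frac{\partial\chi}{\partial y_1}+O(\theta)\ge\frac1{2m},\qquad\dot z=O(\theta).$$

Thus $y$ reaches the boundary of $D$ within time $34m$, and at that instant $|z-s|\le1/4+O(\theta)\le1/2$.

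Near the boundary of $D$, and wherever $y_1\ge5$, the velocity is $\dot y=a_y=\mathbf 1+O(\theta)$. The first boundary point therefore cannot lie on a face $y_i=-5$. Nor can it lie on the face $y_1=20$, since $y_2$ would increase by more than $10$ while $y_1$ went from $5$ to $20$. It thus lies on the top of $D$, and the lemma holds with $T_0=38m+2/\nu^2$. ■
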